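\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\overline{n}}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Trade robustness and class sizes: a bound on the shortest trade which is independent of the two largest classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple game is weighted unless some winning coalitions can be turned into losing ones by a trade. This paper studies how long such a trade has to be when the voters split into $t$ classes of equivalent voters, of sizes $n_1\ge\dots\ge n_t$. The main result is that every non-weighted game has a trade of length at most $78\,t^{(t+1)/2}\,n_3\cdots n_t$, however large the first two classes are. The remaining factors are needed: for a fixed number $s\ge2$ of classes of arbitrary sizes, together with a fixed number $m\ge16(s-1)$ of further voters, the worst case has order exactly $n_3\cdots n_s$. For each fixed $t\ge13$, trades of bounded length characterize weightedness over a family of size vectors if and only if the third largest class is bounded. For each fixed $t\ge11$, the worst case among games with $n$ voters of at most $t$ types has order between $n^{t-10}$ and $n^{t-2}$. The games with long trades that we construct are all complete.
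\end{abstract}

\section{Introduction}

Game theory asks when a voting rule can be described by weights and a quota, and threshold logic asks when a Boolean function is linearly separable. The two fields reached the same answer. By the work of Elgot~\cite{Elg61} and Chow~\cite{Cho61}, put in the language of voting by Taylor and Zwicker~\cite{TaZw92}, the only obstruction is a \emph{trade}: a list of winning coalitions which all become losing after an exchange of members.

To use this criterion one has to know how long the list may need to be. Winder~\cite{Win62} showed that no fixed length is enough. Bounds in terms of the number $n$ of voters were given by Taylor and Zwicker~\cite{TaZw92,TaZw95}, Gvozdeva and Slinko~\cite{GvSl11}, and Kawana and Matsui~\cite{KaMa21}. Recently Han~\cite{Han26} proved that the logarithm of the worst case is $\frac12n\log n-n\log2+o(n)$.

Actual voting bodies tend to have many voters but few kinds of voters. Federal legislation in the United States, for instance, involves two chambers, a president and a vice president. For such bodies the number and the sizes of the classes of equivalent voters are more informative than $n$. With only two classes, trades of length two are conclusive. This is due to Herranz~\cite{Her11}, and Freixas, Freixas and Kurz~\cite{FFK} proved a stronger form conjectured in~\cite{FrMo09}. The authors of~\cite{FFK} also found games with three types of voters which require length three, and they asked for which numbers of types the length is unbounded. In another direction, Einy and Haimanko~\cite{EiHa26} showed that a game without trades of length two is approximately weighted if it has boundedly many classes and all of them are large.

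Here we study the dependence on the class sizes for any number of classes. Let $f(n_1,\dots,n_t)$ be the length up to which trades must be examined when the classes have sizes $n_1\ge\dots\ge n_t$. For fixed $t$, the usual determinant argument gives a bound of order $n_1\cdots n_t$. We prove in Theorem~\ref{T:upper} that
\[
  f(n_1,\dots,n_t)\le 78\,t^{(t+1)/2}\,n_3\cdots n_t .
\]
Apart from the constant, the theorem on two classes is therefore the first case of a general rule. For two chambers and a fixed number of officials, the length is bounded independently of the sizes of the chambers.

No third class can be dropped from the product as long as enough small classes are present. Fix $s\ge2$ and $m\ge16(s-1)$. For $s$ classes and $m$ further voters we obtain the exact order of growth,
\[
  f(n_1,\dots,n_s,\underbrace{1,\dots,1}_{m})=\Theta(n_3\cdots n_s),
\]
uniformly in $n_1\ge\dots\ge n_s$ (Corollary~\ref{C:order}). For fixed $t\ge13$ we show that $f$ is bounded on a family of size vectors precisely when $n_3$ is (Corollary~\ref{C:dichotomy}). Finally, for $n$ voters of at most $t$ types, where $t\ge11$ is fixed, the worst case has order between $n^{t-10}$ and $n^{t-2}$ (Corollary~\ref{C:types}). This is a quantitative answer to the question of~\cite{FFK} in that range. Our constructions give no lower bound for $t\le10$.

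The paper is arranged in this way. Section~\ref{S:term} fixes the terminology and quotes the characterizations we need. The upper bound is proved in Section~\ref{S:upper} and the matching games are built in Section~\ref{S:lower}. Section~\ref{S:types} treats a fixed number of types. Section~\ref{S:open} lists some questions and Section~\ref{S:concl} concludes.

\section{Terminology and known characterizations}\label{S:term}

A \emph{simple game} $G$ on a finite set $N$ of voters declares each coalition $S\subseteq N$ \emph{winning} or \emph{losing}, in such a way that $N$ wins, $\emptyset$ loses, and supersets of winning coalitions win. It is \emph{weighted} if there are non-negative weights and a quota such that the winning coalitions are those whose total weight reaches the quota. A voter is \emph{null} if adding that voter never changes the status of a coalition. Two voters are \emph{equivalent} if interchanging them leaves the game unchanged, and the equivalence classes are the \emph{types} of voters. The game is \emph{complete} if, for any two voters, one of them can replace the other in every winning coalition without making it lose.

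By a \emph{class} we mean any non-empty set of pairwise equivalent voters. We say that $G$ has \emph{size vector} $\nn=(n_1,\dots,n_t)$ if $N$ can be partitioned into classes of sizes $n_1\ge\dots\ge n_t\ge1$. Thus classes are ordered by size and not by influence, and they need not be maximal. A game with at least $t$ voters has a size vector of length $t$ if and only if it has at most $t$ types.

Given such a partition, the status of a coalition depends only on its \emph{coalition vector}, which counts its members in each class and belongs to
\[
  \Lambda(\nn)=\{z\in\Z^t: 0\le z_i\le n_i \text{ for all } i\}.
\]
A \emph{trade of length} $k\ge1$ is an identity
\[
  p_1+\dots+p_k=q_1+\dots+q_k
\]
between winning vectors $p_i$ and losing vectors $q_i$, repetitions being allowed. Such an identity can be realized by coalitions so that each single voter occurs equally often on both sides~\cite[Lemma~4.1]{FFK}. Indeed, place the voters of a class on a circle and, on each side, hand out consecutive arcs from a common starting point. Hence the possible lengths do not depend on the partition. The game is \emph{$k$-trade robust} if it has no trade of length at most $k$.

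\begin{theorem}\label{T:known}
\emph{(a) (\cite{Elg61,Cho61,TaZw92})} A simple game is weighted if and only if it has no trade.

\noindent\emph{(b) (\cite[Proposition~3.2.6]{TaZw99})} Every $2$-trade robust simple game is complete.
\end{theorem}

For a non-weighted game let $\tau(G)$ be the length of its shortest trade. Let $f(\nn)$ be the least $k\ge1$ such that every $k$-trade robust simple game with size vector $\nn$ is weighted. By part~(b), if $f(\nn)\ge3$ then its value does not change when only complete games are admitted. In this notation the result of~\cite{Her11}, see also~\cite[Theorem~5.9]{FFK}, reads $f(n_1,n_2)\le2$.

\section{An upper bound which ignores the two largest classes}\label{S:upper}

\begin{theorem}\label{T:upper}
Every non-weighted simple game $G$ with size vector $(n_1,\dots,n_t)$ satisfies
\[
  \tau(G)\le78\,t^{(t+1)/2}\,n_3\cdots n_t .
\]
\end{theorem}

As in~\cite{GvSl11,KaMa21}, the trade will come from Cramer's rule, where each class normally contributes one row to a determinant. We dispose of the first two rows after a change of basis in $\Z^2$. One of the new equations can be relaxed to an inequality. The other one agrees, up to a bounded error, with a linear combination of the remaining rows.

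Deleting a class of null voters does not change $\tau(G)$ and does not increase the bound. A game with one class is weighted. So throughout this section we assume that $t\ge2$, that no voter is null, and that $G$ is $2$-trade robust but not weighted. Put
\[
  \Delta=t\,(t-1)^{(t-1)/2}\,n_3\cdots n_t .
\]
We will show that $\tau(G)\le78\Delta$.

\subsection{Combinations of pairs}

We write coalition vectors as $(x,y)$, where $x\in B=\Lambda(n_1,n_2)$ and $y\in\Z^{t-2}$. A \emph{pair} $\omega=(p,q)$ consists of a winning vector $p$ and a losing vector $q$. We split its difference as $p-q=(u(\omega),v(\omega))$ with $u(\omega)\in\Z^2$.

A \emph{combination} $\mu$ assigns non-negative real multiplicities, not all zero, to the pairs. Its \emph{length} $|\mu|$ is the sum of the multiplicities, and $u(\mu)$, $v(\mu)$ are defined by linearity. It is \emph{balanced} if $v(\mu)=0$. An integral combination of length $k$ is simply a list of $k$ pairs, and a trade is an integral balanced combination with $u(\mu)=0$.

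\begin{lemma}\label{L:cramer}
Let $\sigma$ be a linear form on $\R^2$ with integer coefficients, $h$ a real linear form on $\R^{t-2}$, and $K\ge1$. Let $\mu$ be a balanced combination with $\sigma(u(\mu))\le0$ such that
\[
  |\sigma(u(\omega))-h(v(\omega))|\le K
\]
for all $\omega$ in its support. Then $\mu$ is a positive linear combination of integral balanced combinations $\nu$ with $\sigma(u(\nu))\le0$ and $|\nu|\le K\Delta$.
\end{lemma}

\begin{proof}
The non-negative functions $\nu$ on the support of $\mu$ with $v(\nu)=0$ and $\sigma(u(\nu))\le0$ form a pointed polyhedral cone. It suffices to find a short integral generator of each extreme ray.

Let $\nu$ span an extreme ray and have a support of size $j$. If $j=1$, a single pair generates the ray. Otherwise, among the functions on this support, the line through $\nu$ is cut out by the $t-2$ equations $v=0$, possibly together with $\sigma\circ u=0$. Select $j-1\le t-1$ independent equations, as many as possible of them from $v=0$. By Cramer's rule the ray has an integral generator whose entries are, up to sign, the maximal minors of the selected rows.

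The row of class $i\ge3$ has entries of absolute value at most $n_i$. If the row $\sigma\circ u$ was selected, subtract $h\circ v$ from it. On the support, $h\circ v$ is a linear combination of the other selected rows, so the minors do not change, and the entries of this row become at most $K$ in absolute value. Hadamard's inequality now bounds each of the $j\le t$ minors by $K(t-1)^{(t-1)/2}n_3\cdots n_t$.
\end{proof}

\subsection{Absorbing cones}

Let
\[
  D=\{u(\omega):\omega\text{ is a pair with }v(\omega)=0\}\subseteq\Z^2 .
\]
The unit vectors $e_1,e_2$ lie in $D$ because no voter is null, and $D\cap(-D)=\emptyset$ because $G$ is $2$-trade robust.

Suppose that $-d\notin D$. If $(x,y)$ wins and $x+d\in B$, then $(x+d,y)$ wins. If $(x,y)$ loses and $x-d\in B$, then $(x-d,y)$ loses. Either replacement, made in one pair of an integral combination $\nu$, adds $d$ to $u(\nu)$ and preserves $v(\nu)$ and $|\nu|$.

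To guarantee that there is room for such a replacement, we measure the position relative to the diagonal of $B$ by the linear form
\[
  \pi(x)=\frac{x_1}{n_1}-\frac{x_2}{n_2}.
\]
Call $d\in\Z^2\setminus\{0\}$ \emph{transversal} if $d_1d_2\le0$. Then $\pi(d)\ne0$, and a step by $d$ towards the diagonal which does not cross it stays in $B$:
\begin{equation}\label{E:room}
  x\in B \ \text{ and }\ \pi(x)/\pi(d)\le-1\quad\Longrightarrow\quad x+d\in B .
\end{equation}
Indeed, if $d_1\ge0\ge d_2$, then $\pi(x+d)\le0$, so $0\le(x_1+d_1)/n_1\le(x_2+d_2)/n_2\le1$. The other sign pattern is symmetric.

We call a cone $C\subseteq\R^2$ \emph{absorbing} if $\tau(G)\le3|\nu|$ for every integral balanced combination $\nu$ with $u(\nu)\in-C$. A union of absorbing cones is absorbing.

\begin{lemma}\label{L:absorb}
The cone spanned by $e_1,e_2$ is absorbing. So is $\cone(c,d)$ whenever $c,d\in D$ are transversal, form a basis of $\Z^2$, and satisfy $\pi(c)\pi(d)>0$.
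\end{lemma}

\begin{proof}
Let $\nu$ be integral and balanced, of length $k$. If both coordinates of $u(\nu)$ are non-positive, we remove voters from the losing coalitions until $u(\nu)=0$. This proves the first claim.

Now let $u(\nu)=-ic-jd$ with integers $i,j\ge0$, and suppose that $i+j\ge2k$. Interchanging $c$ and $d$ if necessary, we may assume that $j>0$ and that either $i=0$ or $|\pi(d)|\le|\pi(c)|$. Then $\pi(u(\nu))/\pi(d)\le-2k$. Since $\nu$ involves $2k$ vectors, it contains a winning $(x,y)$ with $\pi(x)/\pi(d)\le-1$ or a losing $(x,y)$ with $\pi(x)/\pi(-d)\le-1$. By \eqref{E:room} and $-d\notin D$ we can add $d$ to $u(\nu)$, which lowers $j$ by one.

Repeating this we reach $i+j<2k$. As $c,d\in D$, we can then append $i$ pairs with difference $(c,0)$ and $j$ pairs with difference $(d,0)$. The result is a trade of length less than $3k$.
\end{proof}

The next lemma runs the subtractive Euclidean algorithm inside $D$. A subtraction step of a similar kind occurs in the proof for two types in~\cite{FFK}.

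\begin{lemma}\label{L:euclid}
There is a basis $a,b\in D$ of $\Z^2$ with $a_1\ge0\ge a_2$ and $b_1\le0\le b_2$ such that $\cone(a,b)$ is absorbing and neither $a-b$ nor $b-a$ belongs to $D$.
\end{lemma}

\begin{proof}
The basis $a=e_1$, $b=e_2$ has all the properties except possibly the last one. If $a-b\in D$, replace $a$ by $a-b$. The sign conditions persist, and
\[
  \cone(a-b,b)=\cone(a-b,a)\cup\cone(a,b)
\]
is absorbing by Lemma~\ref{L:absorb}. If $b-a\in D$, replace $b$ by $b-a$ in the same way. Each step increases $\pi(a)-\pi(b)$ and $D$ is finite, so the process stops.
\end{proof}

\subsection{The choice of coordinates}

Fix $a,b$ as in Lemma~\ref{L:euclid} and put $d=a-b$. These three vectors are transversal, and
\[
  \pi(a)>0>\pi(b),\qquad \pi(d)=\pi(a)+|\pi(b)| .
\]
Since $\pm d\notin D$, moving $x$ by $\pm d$ inside $B$ never changes the status of $(x,y)$. Let $\alpha,\beta$ be the integral linear forms defined by $w=\alpha(w)a+\beta(w)b$.

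A winning vector $(x,y)$ is \emph{reduced} if neither $(x-a,y)$ nor $(x-b,y)$ is a winning vector. A losing vector $(x,y)$ is \emph{reduced} if neither $(x+a,y)$ nor $(x+b,y)$ is a losing vector. Take any trade and move its vectors in these directions, keeping their status, for as long as possible. This yields a balanced combination $\mu_0$ which involves only reduced vectors and satisfies $u(\mu_0)\in-\cone(a,b)$.

Let $\rho$ be the largest of the numbers $\pi(d)$ and $|\pi(x)|$, where $(x,y)$ runs over the reduced vectors. Put $J=\lfloor\rho/\pi(d)\rfloor\ge1$ and
\[
  a'=a+(J-1)d,\qquad b'=b-(J-1)d,\qquad C=\cone(a',b')\supseteq\cone(a,b).
\]
Finally define
\[
  \sigma=\begin{cases}
    \beta&\text{if $J=1$ and $\pi(a)\le|\pi(b)|$,}\\
    \alpha&\text{if $J=1$ and $\pi(a)>|\pi(b)|$,}\\
    \alpha+\beta&\text{if $J\ge2$.}
  \end{cases}
\]
The form $\sigma$ is non-negative on $C$. Its kernel is spanned by $a$, $b$ or $d$, so $\sigma$ and $\pi$ are linearly independent.

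\begin{lemma}\label{L:wide}
The cone $C$ is absorbing and contains every $w\in\R^2$ with $|\pi(w)|\le\sigma(w)\rho/4$.
\end{lemma}

\begin{proof}
Let $J=1$, so that $C=\cone(a,b)$ is absorbing. By symmetry assume $\sigma=\beta$. Then $|\pi(b)|\ge\pi(d)/2>\rho/4$. For $w$ as in the statement we get $\beta(w)\ge0$ and $\alpha(w)\pi(a)=\pi(w)+\beta(w)|\pi(b)|\ge0$. Hence $w\in C$.

Let $J\ge2$. Now $\sigma(a')=\sigma(b')=1$, and both $\pi(a')$ and $-\pi(b')$ are at least $(J-1)\pi(d)\ge\frac{J-1}{J+1}\rho\ge\rho/3$. This gives the second claim. For the first one we show that
\begin{equation}\label{E:fan}
  a+jd\in D\qquad\text{for }-J\le j\le J-1 .
\end{equation}
There is a reduced vector $(x,y)$ with $|\pi(x)|=\rho$. Let $i$ range over $0,\dots,J$ and $i'$ over $0,\dots,J-1$. Suppose that $(x,y)$ wins and $\pi(x)=\rho$. By \eqref{E:room}, the points $x-id$ and $x-a-i'd$ lie in $B$. The vectors $(x-id,y)$ win. Since $(x,y)$ is reduced, $(x-a,y)$ loses, and so do all $(x-a-i'd,y)$. Taking differences gives \eqref{E:fan}.

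If $(x,y)$ wins and $\pi(x)=-\rho$, use the points $x+id$ and $x-b+i'd$ instead. If $(x,y)$ loses, use $x+id$ and $x+a+i'd$ when $\pi(x)=-\rho$, and $x-id$ and $x+b-i'd$ when $\pi(x)=\rho$. As $b=a-d$, the same differences arise in each case.

The cone $C$ is the union of $\cone(a,b)$ with the cones spanned by $a+jd,\,a+(j+1)d$ and by $b-jd,\,b-(j+1)d$ for $0\le j\le J-2$. These are absorbing by \eqref{E:fan} and Lemma~\ref{L:absorb}.
\end{proof}

\subsection{Proof of Theorem~\ref{T:upper}}

Let $w_0\in C$ be given by $\sigma(w_0)=1$ and $\pi(w_0)=0$. Consider the linear program
\[
  \text{maximize }\theta\quad\text{subject to}\quad|\mu|=1,\quad v(\mu)=0,\quad u(\mu)+\theta w_0\in-C,
\]
where $\mu$ runs over the combinations which involve only reduced vectors. A multiple of $\mu_0$ is feasible with $\theta=0$, and $\theta\le-\sigma(u(\mu))$ is bounded above. Let $(\mu,\theta)$ be optimal. Then $\theta\ge0$ and $u(\mu)\in-C$.

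By duality and complementary slackness there are linear forms $\psi$ on $\R^2$ and $h$ on $\R^{t-2}$ such that $\psi\ge0$ on $C$, $\psi(w_0)=1$, and
\[
  \psi(u(\omega))-h(v(\omega))=-\theta
\]
for all $\omega$ in the support of $\mu$. We can write $\psi=\sigma+\varepsilon\pi$, and Lemma~\ref{L:wide} forces $|\varepsilon|\le4/\rho$. Pairs of reduced vectors satisfy $|\pi(u(\omega))|\le2\rho$. Therefore
\begin{equation}\label{E:tight}
  |\sigma(u(\omega))-h(v(\omega))+\theta|\le8\qquad\text{on the support of }\mu .
\end{equation}
We distinguish three cases.

\medskip\noindent\emph{Case 1: $\theta\ge16$.}
Lemma~\ref{L:cramer}, applied with both forms equal to zero and $K=1$, gives an integral balanced $\nu$ on the support of $\mu$ with $|\nu|\le\Delta$. Summing \eqref{E:tight} over $\nu$ yields $\sigma(u(\nu))\le-8|\nu|$, while $|\pi(u(\nu))|\le2\rho|\nu|$. By Lemma~\ref{L:wide} we have $u(\nu)\in-C$, and so $\tau(G)\le3\Delta$.

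\medskip
In the other two cases $\theta<16$, so \eqref{E:tight} implies
\begin{equation}\label{E:24}
  |\sigma(u(\omega))-h(v(\omega))|\le24 .
\end{equation}
By Lemma~\ref{L:cramer}, $\mu$ is a positive linear combination of integral balanced combinations $\nu_1,\dots,\nu_l$ with $\sigma(u(\nu_i))\le0$ and $|\nu_i|\le24\Delta$.

\medskip\noindent\emph{Case 2: $\theta<16$ and $J=1$.}
Here $-C=\{\alpha\le0,\ \beta\le0\}$ and $\sigma$ is one of $\alpha,\beta$. The other one is non-positive on $u(\mu)$, hence on some $u(\nu_i)$. Then $u(\nu_i)\in-C$ and $\tau(G)\le72\Delta$.

\medskip\noindent\emph{Case 3: $\theta<16$ and $J\ge2$.}
The half-plane $\sigma\le0$ is the disjoint union of $-C$ and the sets
\[
  R^+=\{\sigma\le0,\ \pi>\pi(b')\,\sigma\},\qquad R^-=\{\sigma\le0,\ \pi<\pi(a')\,\sigma\}.
\]
Both are closed under positive linear combinations, and $\pi$ is positive on $R^+$ and negative on $R^-$. If some $u(\nu_i)$ lies in $-C$, we finish as in Case~2. Otherwise, since $u(\mu)\in-C$, the $\nu_i$ include combinations $\nu^+$ and $\nu^-$ with $u(\nu^\pm)\in R^\pm$.

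Move the vectors of $\nu^+$ towards the diagonal, one step $\pm d$ at a time, until all of them satisfy $|\pi(x)|<\pi(d)$. These steps are possible by \eqref{E:room}. They preserve the status of the vectors, the length and the balance. They also preserve \eqref{E:24}, because $\sigma(d)=0$.

Meanwhile $u(\nu^+)$ moves through consecutive lattice points of a line $\sigma=-j$, where $j\ge0$ is an integer. On this line the lattice point $-ja\in-C$ separates $R^+$ from $R^-$. So either $u(\nu^+)$ enters $-C$ at some moment, which gives $\tau(G)\le72\Delta$, or it stays in $R^+$. The same applies to $\nu^-$.

We may thus assume that $u(\nu^\pm)\in R^\pm$ after all the moves. A suitable positive linear combination $\mu'$ of $\nu^+$ and $\nu^-$ then has $\pi(u(\mu'))=0$ and $\sigma(u(\mu'))\le0$. As $\pi(a)>0>\pi(b)$, this means that $u(\mu')\in-\cone(a,b)$.

From $w=\sigma(w)b+\alpha(w)d$ we obtain
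\[
  \alpha=\frac{\pi}{\pi(d)}+\kappa\sigma,\qquad\text{where }\ \kappa=\frac{|\pi(b)|}{\pi(d)}<1 .
\]
The pairs of $\mu'$ satisfy \eqref{E:24} and $|\pi(u(\omega))|<2\pi(d)$. Hence they satisfy $|\alpha(u(\omega))-\kappa h(v(\omega))|\le26$. Apply Lemma~\ref{L:cramer} to $\mu'$ with the forms $\alpha$ and $\kappa h$. Each resulting combination $\nu$ has $\alpha(u(\nu))\le0$ and $|\nu|\le26\Delta$. One of them has $\beta(u(\nu))\le0$, because $\beta(u(\mu'))\le0$. Since $\cone(a,b)$ is absorbing, $\tau(G)\le78\Delta$. \hfill$\square$

\medskip

We add two remarks. For $\nn=(1,\dots,1)$, the result of Han~\cite{Han26} quoted in the introduction shows that the factor $78\,t^{(t+1)/2}$ cannot be lowered by more than a factor $2^{t+o(t)}$.

Moreover, the theorem fails for the invariant trades of~\cite{FrMo09}, in which the winning coalitions have to be shift-minimal. By~\cite[Lemma~6.1]{FFK} there are complete games with classes of sizes $m,m,2$ whose shortest invariant trade has length $m$. By Theorem~\ref{T:upper} their shortest ordinary trades have bounded length.

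\section{Games for which the other classes do count}\label{S:lower}

\subsection{From linear equations to simple games}

All our examples are weighted except for the treatment of ties. This device goes back at least to~\cite{TaZw95,GvSl11}. The next lemma adapts to coalition vectors the form it takes in~\cite[Lemma~2.1]{Han26}.

\begin{lemma}\label{L:ties}
Let $S$ be the set of solutions in $\Lambda(\nn)$ of a finite system of rational linear equations in which every variable occurs. Partition $S$ into non-empty sets $S^+$ and $S^-$. Then there is a simple game with size vector $\nn$ whose trades of length $k$ correspond to the identities $p_1+\dots+p_k=q_1+\dots+q_k$ with all $p_i\in S^+$ and all $q_i\in S^-$.
\end{lemma}

\begin{proof}
Write the equations as $E_j(z)=0$ with integral affine functions $E_j$. For a sufficiently large integer $R$, the function $E=\sum_jR^jE_j$ has zero set $S$ in $\Lambda(\nn)$, and every variable has a non-zero coefficient in $E$. Substitute $n_i-z_i$ for $z_i$ whenever this coefficient is negative. The identities in question are preserved, so we may assume that all coefficients are positive.

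Let $z$ win if $E(z)>0$ or $z\in S^+$. Since $E$ is strictly increasing and $S^\pm\ne\emptyset$, this defines a simple game. We have $E\ge0$ on winning vectors and $E\le0$ on losing ones. Summing $E$ over both sides of a trade shows that all its vectors lie in $S$.
\end{proof}

\subsection{Prescribing the trades}

For $x\in\Z^s$ put $\varphi(x)=\bigl(\sum_kx_k,\ \sum_kk\,x_k\bigr)$. We call the vectors
\[
  g(k,j)=(n_1,\dots,n_{k-1},j,0,\dots,0),\qquad1\le k\le s,\quad0\le j\le n_k,
\]
\emph{greedy}. A greedy vector $g=g(k,j)$ is the only $x\in\Lambda(n_1,\dots,n_s)$ with $\varphi(x)=\varphi(g)$. Indeed, for such an $x$ the sum $\sum_i(i-k)(x_i-g_i)$ vanishes and has no negative term. So $x_i=g_i$ for $i\ne k$, and then also for $i=k$.

The following construction uses the rows and columns of a square, as in the games of~\cite{TaZw95}. It attaches separate voters to each prescribed vector, as in~\cite[Section~6]{GvSl11}.

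\begin{lemma}\label{L:embed}
Let $t\ge s+16l$. Let $d^1,\dots,d^l\in\Z^s$ have at most four non-zero entries each, with $\varphi(d^r)=0$ and $|d^r_k|\le n_k$ for all $r,k$. Then there is a simple game with size vector $\nn$ whose trade lengths are exactly the numbers $4\sum_r\lambda_r$, where $\lambda$ runs over the non-zero solutions of $\sum_r\lambda_rd^r=0$ in non-negative integers.
\end{lemma}

\begin{proof}
For $|j|\le n_k$ we have $je_k=g(k,\max(j,0))-g(k,\max(-j,0))$. Padding with the greedy vector $0$, we can therefore write
\[
  d^r=\sum_{i=1}^4(g^+_{ri}-g^-_{ri})
\]
with greedy vectors $g^\pm_{ri}$. Let $T_r=\sum_i\varphi(g^+_{ri})=\sum_i\varphi(g^-_{ri})$ and put
\[
  \gamma_{rij}=\tfrac14\varphi(g^+_{ri})+\tfrac14\varphi(g^-_{rj})-\tfrac1{16}T_r .
\]
For each $r$, this $4\times4$ array has row sums $\varphi(g^+_{ri})$ and column sums $\varphi(g^-_{rj})$.

Let $x$ denote the first $s$ coordinates of a coalition vector. Arrange the next $16l$ coordinates in $l$ squares $(y_{rij})_{1\le i,j\le4}$. Require all further coordinates to be zero, and impose the equations
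\[
  y_{rij}+y_{ri'j'}=y_{rij'}+y_{ri'j}\ \text{ for all indices},\qquad
  \sum_{r,i,j}y_{rij}=4,\qquad
  \varphi(x)=\sum_{r,i,j}y_{rij}\gamma_{rij}.
\]
By the first group of equations, the rows of a square differ by constants. So each square is a sum of indicators of rows and of columns, with non-negative integer multiplicities. By the second equation, $y$ is the indicator of a single row or column of a single square. The last equation then forces $x=g^+_{ri}$ for row $i$ of square $r$, and $x=g^-_{rj}$ for column $j$ of square $r$.

Apply Lemma~\ref{L:ties} with the row solutions as $S^+$ and the column solutions as $S^-$. In a trade, the coordinate $y_{rij}$ is balanced if and only if row $i$ and column $j$ of square $r$ occur equally often. So the eight solutions of square $r$ have a common multiplicity $\lambda_r$. The first $s$ coordinates are then balanced if and only if $\sum_r\lambda_rd^r=0$.
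\end{proof}

\begin{theorem}\label{T:lower}
Let $s\ge3$, $t\ge17s-16$ and $n_s\ge3$. Then there is a non-weighted complete simple game $G$ with size vector $\nn$ and
\[
  \tau(G)\ge4\prod_{k=3}^s\lfloor n_k/3\rfloor .
\]
\end{theorem}

\begin{proof}
For $3\le k\le s$ put $m_k=\lfloor n_k/3\rfloor\ge1$ and $c^k=e_{k-2}-2e_{k-1}+e_k$. The $c^k$ are linearly independent and $\varphi(c^k)=0$. Consider the $s-1$ vectors
\[
  d^2=-c^3,\qquad d^k=m_kc^k-c^{k+1}\quad(3\le k<s),\qquad d^s=m_sc^s .
\]
For $3\le k<s$ the non-zero entries of $d^k$ are $m_k,\,-2m_k-1,\,m_k+2,\,-1$, in positions $k-2,\dots,k+1$. The first three are at most $3m_k\le n_k\le n_{k-1}\le n_{k-2}$ in absolute value. The vectors $d^2$ and $d^s$ also meet the hypotheses of Lemma~\ref{L:embed}.

The equation $\sum_k\lambda_kd^k=0$ says that $\lambda_{k-1}=m_k\lambda_k$ for $3\le k\le s$. It has a solution in positive integers, and every non-zero solution in non-negative integers has $\lambda_2\ge m_3\cdots m_s$. The game of Lemma~\ref{L:embed} therefore satisfies the bound. By Theorem~\ref{T:known} it is non-weighted and complete.
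\end{proof}

\begin{corollary}\label{C:order}
Let $s\ge2$, $m\ge16(s-1)$ and $t=s+m$. For all $n_1\ge\dots\ge n_s\ge1$,
\[
  5^{2-s}\,n_3\cdots n_s\ \le\ f(n_1,\dots,n_s,\underbrace{1,\dots,1}_{m})\ \le\ 78\,t^{(t+1)/2}\,n_3\cdots n_s .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{T:upper}. If at most two classes have three or more voters, the left-hand side is at most $1$. Otherwise apply Theorem~\ref{T:lower} with $s$ replaced by the number of such classes. It remains to note that $\lfloor n_k/3\rfloor\ge n_k/5$ for $n_k\ge3$, and $1\ge n_k/5$ for $n_k\le2$.
\end{proof}

\subsection{When a bounded length is conclusive}

For three large classes a smaller construction is available, and it prescribes the length exactly.

\begin{proposition}\label{P:three}
Let $t\ge13$, $n_3\ge2$ and $2\le k\le n_3/2+2$. Then some complete simple game with size vector $\nn$ is $k$-trade robust but not $(k+1)$-trade robust.
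\end{proposition}

\begin{proof}
Take $s=3$ and $c=(1,-2,1)$. Write $(k-2)c=\sum_{i=1}^3(g_i^+-g_i^-)$ with greedy vectors. As before, choose a $3\times3$ array $(\gamma_{ij})$ with row sums $\varphi(g_i^+)$ and column sums $\varphi(g_j^-)$. Use nine coordinates $y_{ij}$ and one coordinate $y_0$, require the coordinates after these to be zero, and impose
\[
  y_{ij}+y_{i'j'}=y_{ij'}+y_{i'j},\qquad3y_0+\sum_{i,j}y_{ij}=3,\qquad
  \varphi(x)=y_0\cdot(2,4)+\sum_{i,j}y_{ij}\gamma_{ij}.
\]
For $y_0=0$ there are three row solutions, which we put in $S^+$, and three column solutions, which we put in $S^-$. For $y_0=1$ there are two solutions. We put the one with $x=(0,2,0)$ in $S^+$ and the one with $x=(1,0,1)$ in $S^-$.

In a trade, the first six solutions have a common multiplicity $\lambda$ and the last two have a common multiplicity $\lambda'$. The only further condition is $\lambda(k-2)c-\lambda'c=0$. So the trade lengths $3\lambda+\lambda'$ are the positive multiples of $k+1$. Lemma~\ref{L:ties} and Theorem~\ref{T:known}(b) finish the proof.
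\end{proof}

If $n_3$ is bounded and $t$ is fixed, then $n_3\cdots n_t$ is bounded. Theorem~\ref{T:upper} and Proposition~\ref{P:three} thus give a dichotomy.

\begin{corollary}\label{C:dichotomy}
Fix $t\ge13$ and a set $\mathcal N$ of size vectors of length $t$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a $k$ such that every $k$-trade robust simple game with size vector in $\mathcal N$ is weighted.
\item[(ii)] The third largest entry $n_3$ is bounded on $\mathcal N$.
\end{enumerate}
The implication from (ii) to (i) holds for every $t\ge3$.
\end{corollary}

\section{A fixed number of types}\label{S:types}

For $n\ge t$ let $F(n,t)$ be the maximum of $f(\nn)$ over the size vectors of length $t$ with sum $n$. This is the length needed for games with $n$ voters of at most $t$ types. Theorem~\ref{T:lower} spends most of the classes on the squares, so it only yields an exponent of about $t/17$ for $F$. We now let the large classes do the work of the squares as well.

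We identify a vector $(x_0,\dots,x_L)$ with the polynomial $X(z)=\sum_kx_kz^k$. Put
\[
  \Phi^+=1+3z^4,\qquad\Phi^-=3z^2+z^6,\qquad\Phi=\Phi^+-\Phi^-=(1-z^2)^3 .
\]

\begin{lemma}\label{L:digits}
Let $L\ge7$ and $b\ge4L^2$ be integers, and let $Q=(b^2-1)^3$. Let $X$ have non-negative integer coefficients and degree at most $L$.
\begin{enumerate}
\item[(a)] $X(1)=b+1$ and $X(-b)\equiv0\pmod Q$ hold if and only if $X=z^k(b+z)$ for some $0\le k<L$.
\item[(b)] For $0\le j\le L-6$, $X(1)=4$ and $X(-b)\equiv(-b)^j\Phi^+(-b)\pmod Q$ hold if and only if $X=z^j\Phi^+$ or $X=z^j\Phi^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
The listed polynomials satisfy the conditions, since $\Phi(-b)=-Q$. For the converse put $M=b^2-1$. We use the following observation.
\begin{itemize}
\item[$(*)$] Let $P(w)=\sum_{k\le L}P_kw^k$ have integer coefficients with $\sum_k|P_k|\le8b$. If $Q$ divides $P(b^2)$, then $\sum_kP_k=\sum_kkP_k=\sum_kk^2P_k=0$.
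\end{itemize}
To see this, write $P(b^2)=P(1+M)=\sum_ic_iM^i$ with $c_i=\sum_k\binom kiP_k$. For $i\le2$ we have $|c_i|\le4bL(L-1)<M$. Divisibility by $M^3$ thus gives $c_0=0$, $c_1=0$ and $c_2=0$ in turn.

\smallskip
(a) Write $X=E(z^2)+z\,O(z^2)$, so that $X(-b)=E(b^2)-b\,O(b^2)$. Modulo $M$ this equals $E(1)-b\,O(1)=(b+1)(1-O(1))$. Hence $O(1)\equiv1\pmod{b-1}$, which leaves $O(1)=1$ or $O(1)=b$.

If $O(1)=1$, then $O=w^i$ for some $i$. Applying $(*)$ to $E-bw^i$ gives $\sum_k(k-i)^2E_k=0$. So $E=bw^i$ and $X=z^{2i}(b+z)$.

If $O(1)=b$, then $E=w^i$ for some $i$. The polynomial $w\,O-bw^i$ takes the value $-bX(-b)$ at $b^2$. The same argument gives $w\,O=bw^i$, and so $X=z^{2i-1}(b+z)$.

\smallskip
(b) Now write $X-z^j\Phi^+=E(z^2)+z\,O(z^2)$. Then $E(1)+O(1)=0$, and $(*)$ applies to $E-b\,O$. In particular $E(1)=b\,O(1)$, so $E(1)=O(1)=0$. Since $X$ has no negative coefficient, all its exponents have the parity of $j$. Thus one of $E,O$ is zero, and $X=\sum_{l=1}^4z^{j+2i_l}$ with integers $i_l$.

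By $(*)$, the $i_l$ have the same sum and the same sum of squares as $0,2,2,2$. So the four odd numbers $2i_l-3$ have sum $0$ and sum of squares $12$. Up to order they are $-3,1,1,1$ or $3,-1,-1,-1$, which gives $z^j\Phi^+$ or $z^j\Phi^-$.
\end{proof}

\begin{theorem}\label{T:types}
Let $t\ge11$ and $n_t\ge4(t-4)^2$. Then there is a non-weighted complete simple game $G$ with size vector $\nn$ and $\tau(G)\ge n_t^{\,t-10}$.
\end{theorem}

\begin{proof}
Put $b=n_t$, $L=t-4$, $m=t-10$ and $Q=(b^2-1)^3$. Name the $t$ coordinates $x_0,\dots,x_L,y_0,y_1,y_2$. Let $a_k,r_0,r_1\in\{0,\dots,Q-1\}$ be the residues modulo $Q$ of $(-b)^k$, $-\Phi^+(-b)$ and $-(-b)^m\Phi^+(-b)$, respectively. Let $S\subseteq\Lambda(\nn)$ be defined by
\[
  \sum_kx_k+(b-3)(y_0+y_1)=b+1,\qquad\sum_ka_kx_k+r_0y_0+r_1y_1=Q\,y_2 .
\]
The first equation implies $y_0+y_1\le1$. It also implies that the left-hand side of the second one is less than $Q(b+1)$. So a suitable $y_2\le b$ exists exactly when that side is divisible by $Q$.

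By Lemma~\ref{L:digits}, the points of $S$ are given by the following values of $(X,y_0,y_1)$:
\[
  (z^k(b+z),0,0)\quad(0\le k<L),\qquad(\Phi^\pm,1,0),\qquad(z^m\Phi^\pm,0,1).
\]
We determine the integral linear relations among these points. The coordinate $y_2$ is a linear function of the others and can be ignored. The coordinates $y_0$ and $y_1$ force the last four points to have coefficients $\pm\eta_0$ and $\pm\eta_1$. Let $\lambda_k$ be the coefficients of the first $L$ points, and put $\lambda(z)=\sum_k\lambda_kz^k$. The remaining condition is
\[
  (b+z)\lambda(z)+(\eta_0+\eta_1z^m)\Phi(z)=0 .
\]
Setting $z=-b$ gives $\eta_0=-(-b)^m\eta_1$. Conversely, for each integer $\eta_1$ and this value of $\eta_0$ there is exactly one solution $\lambda$, and it has integer coefficients and degree less than $L$. Setting $z=1$ gives $\lambda(1)=0$, so the coefficients of each relation sum to zero.

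Let $S^+$ consist of the points with a positive coefficient in the relation with $\eta_1=1$, and let $S^-=S\setminus S^+$. This relation is a trade in the game of Lemma~\ref{L:ties}. Every trade of that game is a non-zero integral relation, so it has $\eta_1\ne0$ and its length is at least $|\eta_0|\ge b^m$. By Theorem~\ref{T:known} the game is non-weighted and complete.
\end{proof}

\begin{corollary}\label{C:types}
For $t\ge11$ and $n\ge4t(t-4)^2$,
\[
  \lfloor n/t\rfloor^{\,t-10}\ \le\ F(n,t)\ \le\ 78\,t^{(t+1)/2}\,(n/t)^{t-2}.
\]
The upper bound holds for all $n\ge t\ge2$.
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{T:types} to classes of nearly equal sizes. For the upper bound, the $t-2$ smallest classes have average size at most $n/t$. Hence $n_3\cdots n_t\le(n/t)^{t-2}$, and Theorem~\ref{T:upper} applies.
\end{proof}

\section{Open problems}\label{S:open}

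Table~\ref{Tab} collects our results. Three questions arise from it and from the remarks at the end of Section~\ref{S:upper}.

\begin{table}[!htp]
\caption{Worst-case length of the shortest trade, for fixed $s$, $m$ and $t$.}\label{Tab}
\centering
\vskip 0.2truecm
\begin{tabular}{|l|l|l|}
\hline
voters & condition & length\\ \hline
two classes and $m$ further voters & any $m$ & bounded\\
$s\ge3$ classes and $m$ further voters & $m\ge16(s-1)$ & $\Theta(n_3\cdots n_s)$\\
$t$ classes & $t\ge2$ & $O(n_3\cdots n_t)$\\
$t$ classes & $t\ge13$ & bounded if and only if $n_3$ is\\
$n$ voters of at most $t$ types & $t\ge11$ & $\Omega(n^{t-10})$ and $O(n^{t-2})$\\ \hline
\end{tabular}
\end{table}

\begin{question}
Is there a constant $c$ such that $F(n,t)=\Theta(n^{t-c})$ for every sufficiently large fixed $t$? By Corollary~\ref{C:types} it would satisfy $2\le c\le10$.
\end{question}

\begin{question}
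How many further voters are needed before $s$ classes force trades of order $n_3\cdots n_s$? Can $16(s-1)$ be replaced by a sublinear function of $s$?
\end{question}

\begin{question}
For complete games with $s$ classes and a fixed, large number of further voters, what is the worst-case order of the shortest invariant trade?
\end{question}

\section{Conclusion}\label{S:concl}

Trades of bounded length were known to characterize weightedness for two types of voters. We have shown that boundedness persists when any fixed number of other voters is added, because the shortest trade admits a bound in which the two largest classes do not appear. With enough additional voters, each further class multiplies the worst case by its size, up to a constant. For a fixed number $t\ge13$ of classes, it is thus the size of the third largest class that decides whether a test by trades of bounded length is conclusive.

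\end{document}
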